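# Martello–Toth Filtering for Knapsack Constraints in Polylogarithmic Worst-Case Time per Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fahle and Sellmann filter a 0-1 knapsack constraint on $n$ items against the Martello–Toth bound $U_2$ in time $O(n)$ per choice point. Later incremental methods are sublinear in expectation on certain distributions, but remain linear in the worst case. For fixed weights and profits, and with unit-cost arithmetic, we maintain relaxed $U_2$-consistency exactly in deterministic worst-case time $O(\log^7 n)$ per call and per variable fixed or released. The preprocessing takes time $O(n\log^4 n)$. For the stronger bound $U_3$, the corresponding times are $\sqrt n$ and $n^{3/2}$, up to factors polylogarithmic in $n$ and the largest weight. Under the Online Matrix-Vector conjecture, the exponent $1/2$ is optimal.

**Keywords:** constraint programming, knapsack constraints, cost based filtering, incremental propagation, dynamic convex hulls.

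## 1 Introduction

A cost based filter removes a value from a domain when an upper bound shows that the value occurs in no improving solution. For knapsack constraints, Fahle and Sellmann [6, Theorem 3.1] test all values against the bound $U_2$ in one linear sweep, after an initial sorting step.

Consecutive choice points often differ in only a few variables, so one would like to pay only for those. The obstacle is that fixing one variable can alter the bound of every other variable, each by a different amount. We show that a removable value can still be found, or its absence certified, in polylogarithmic time.

### 1.1 Incremental Filtering for Knapsack Constraints

**Definition 1.1** *Let $w_1,\dots,w_n$ and $p_1,\dots,p_n$ be positive integers, and let $C,B\ge 0$ be integers.*

1. *An* improving solution *is an $x\in\{0,1\}^n$ with $w^Tx\le C$ and $p^Tx>B$.*
2. *A* state *fixes some variables and leaves the others* free. *A* change *fixes a free variable or releases a fixed one.*
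3. *Given an upper bound $U$, a state* fails *if its bound, rounded down, is at most $B$. A value $b$ of a free variable $x_i$* fails *if fixing $x_i=b$ gives a failing state.*
4. *A state is* relaxed $U$-consistent *if neither it nor any of its values fails. A* call *removes failing values, each time fixing the variable to its other value, until the state is consistent or fails.*

Changes may come from branching, from backtracking, or from other constraints, in any order. The numbers $B$ and $C$ may be reset between calls, while weights and profits stay fixed. Arithmetic and rounding take unit time. We apply them only to rationals whose length is logarithmic in the sum of the input numbers.

### 1.2 Results

Table 1 summarizes our algorithms, which are deterministic. Here $w_{\max}$ is the largest weight, and $L=\log_2(2nw_{\max})$. The number $k$ counts the changes at a choice point, including those made by the filter.

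| Method | Bound | Preprocessing | Worst-case time per choice point |
|---|---|---|---|
| [6, Theorem 3.1] | $U_1,U_2$ | $O(n\log n)$ | $O(n)$ |
| Theorem 3.5 | $U_1$ | $O(n\log^2 n)$ | $O((k+1)\log^5 n)$ |
| Theorem 3.5 | $U_2$ | $O(n\log^4 n)$ | $O((k+1)\log^7 n)$ |
| [6, Corollary 3.3] | $U_3$ | $O(n\log n)$ | $O(n\log n)$ |
| Theorem 3.7 | $U_3$ | $O(n^{3/2}L^5)$ | $O((k+1)\sqrt n\,L^8)$ |

*Table 1: The entries for [6] refer to one sweep. Ours include filtering to a fixpoint.*

The price is a longer preprocessing step, and a sweep remains faster when $k$ is close to $n$. Theorem 4.1 shows that time $O(n^{1/2-\varepsilon})$ per operation is impossible for $U_3$, unless the Online Matrix-Vector (OMv) conjecture is false.

Section 2 defines the bounds and reviews earlier work. Section 3 develops the algorithms, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

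### 2.1 Upper Bounds as Functions of the Capacity

Number the items by nonincreasing efficiency $e_j=p_j/w_j$. Set $e_0=M:=1+\sum_j p_j$ and $e_{n+1}=0$. Let $F$ be the set of free items. Let $c$ be $C$ minus the weight of the items fixed to 1, and let $g$ be $B+1$ minus their profit.

Write $W_j$ and $P_j$ for the total weight and profit of the free items before $j$. Write $j^-$ and $j^+$ for the neighbors of $j$ in $\bar F=F\cup\{0,n+1\}$. The real line is partitioned into *segments*

$$Z_0=(-\infty,0),\qquad Z_j=[W_j,W_j+w_j)\ \ (j\in F),\qquad Z_{n+1}=[W_{n+1},\infty).$$

The *critical* index $s$ is given by $c\in Z_s$.

Let $f(z)=P_j+e_j(z-W_j)$ for $z\in Z_j$. This concave function is the value of the linear relaxation on $F$, with a penalty of $M$ per unit of negative capacity. Let $f_{-i}$ be the same function for $F\setminus\{i\}$. Then

$$f_{-i}(z)=\min\{f(z),\ f(z+w_i)-p_i\},\tag{1}$$

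where the first term attains the minimum for $z\le W_i$, and the second for $z\ge W_i$. Indeed, removing $i$ cuts out its segment, and $f(z+w_i)-f(z)$ is nonincreasing and equals $p_i$ at $W_i$.

The bounds $U_1$ [4], $U_2$ [12] and $U_3$ [7] are described by the following functions, for $j\in F$:

$$\begin{aligned}
U_1:\quad&\varphi_j(z)=P_j+e_j(z-W_j),\\
U_2:\quad&\varphi_j(z)=\max\{P_j+e_{j^+}(z-W_j),\ P_j+p_j+e_{j^-}(z-W_j-w_j)\},\\
U_3:\quad&\varphi_j(z)=\begin{cases}\max\{f(z+w_j)-p_j,\ f(z-w_j)+p_j\}&z\in Z_j,\\ P_j+e_j(z-W_j)&z\notin Z_j.\end{cases}
\end{aligned}$$

In all three cases, put $\varphi_0(z)=Mz$ and $\varphi_{n+1}(z)=P_{n+1}$. For $U_d$, define $V_d(z)=\varphi_j(z)$ on $Z_j$. The bound $U_d$ of a state is the fixed profit plus $V_d(c)$, so the state fails iff $V_d(c)<g$. At integer capacities, a term that incurs the penalty $M$ is below $g$, and so it acts as an infeasible branch.

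By concavity, $V_3\le V_2\le V_1=f$. Each $\varphi_j$ is continuous, agrees with $f$ at the ends of $Z_j$, and is at least $f$ outside $Z_j$. Dropping the index $d$, we get

$$V(z)=\min_{j\in\bar F}\varphi_j(z).\tag{2}$$

A balanced tree with subtree sums evaluates $f$, $V$, and the bound of any single value in time $O(\log n)$.

### 2.2 Variable Fixing

Let $V_{-i}$ denote $V$ for $F\setminus\{i\}$. The value $b$ of $x_i$ fails iff $\pi(i,b)<g$, where

$$\pi(i,0)=V_{-i}(c),\qquad \pi(i,1)=p_i+V_{-i}(c-w_i).$$

A failing state still fails after another variable $x_i$ is fixed. For $U_1$, or if $s\in\{0,n+1\}$, this follows from (1). In the other cases we argue as follows.

- If $s$ ceases to be critical, the new relaxation is infeasible or has an optimum with $x_s$ integral. Its value is at most the old $U_3$.
- If $s$ remains critical, neither term of $U_3$ grows, by (1).
- If $s$ remains critical, neither term of $U_2$ grows. The offset $c-W_s$ may stay the same. Otherwise it gains $w_i$ at a loss of $p_i$, with $e_i\ge e_{s^-}$, or loses $w_i$ at a gain of $p_i$, with $e_i\le e_{s^+}$. Replacing a neighbor of $s$ by a more distant one can only lower a term.

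Hence the result of a call does not depend on the order of removals. It is the fixpoint that repeated sweeps would reach.

### 2.3 Earlier Reduction Techniques

Ingargiola and Korsh [9] test all values against $U_1$ in quadratic time. Dembo and Hammer [5] use a weaker bound and linear time. Martello and Toth [13] reach $O(n\log n)$ for $U_2$, which [6] lowers to $O(n)$ after sorting.

The closest later work is by Katriel, Sellmann, Upfal and Van Hentenryck [10]. Their incremental filter serves $m$ calls in time $O(n\log n+mr\log(n/r))$, where $r\le n$ depends on the instance. The expectation of $r$ is small for several distributions, but the worst case remains linear per call. Malitsky, Sellmann and Szymanek [11] extend this method to bounded knapsack constraints. Approximated consistency [16] is a different notion, based on approximation schemes.

Several of our tools come from computational geometry. Storing crossing points in a tree and finding them by simultaneous descent is due to Overmars and van Leeuwen [15]; see [1] for pseudo-lines. We also use their theorem that a planar convex hull can be maintained in worst-case time $O(\log^2 n)$ per insertion or deletion, with extreme point queries in time $O(\log n)$. Section 3.2 uses the logarithmic method [2] with rebuilding in the background [14]. It also uses the idea, found in Chan's data structures [3], of reinserting points that a deletion may expose.

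## 3 Incremental Propagation Algorithms

### 3.1 From Failing Values to a Set of Points

The test $\pi(i,b)<g$ involves a different function for every item. We first replace it by a test that uses only $V$:

$$\sigma(i,0)=V(c+w_i)-p_i,\qquad \sigma(i,1)=V(c-w_i)+p_i.$$

Assume that the state does not fail, so that $c\ge0$. For $U_1$, equation (1) gives $\pi=\min\{f(c),\sigma\}$, and the two tests agree.

When treating $U_3$, we assume in addition that the state is relaxed $U_1$-consistent. Then

$$f(c\pm w_t)\mp p_t\ge g\qquad\text{for all }t\in F.\tag{3}$$

From now on, let $Z_t$ be the segment containing the argument of $V$ in $\sigma(i,b)$.

*Case 1: $b=0$ and $i\le s$, or $b=1$ and $i\ge s$.* For $b=0$ we have $t>i$ and $t\ge s$. For $b=1$ we have $t<i$ and $t\le s$. In both situations, $t$ is critical after fixing $x_i=b$. If $t\in\{0,n+1\}$, then $\pi=\sigma$. So let $t\in F$.

For $U_2$, the formulas for $\pi$ and $\sigma$ coincide unless $i$ is a neighbor of $t$, which forces $i\in\{s^-,s,s^+\}$. Then $\pi$ uses a more distant neighbor, and $\pi\le\sigma$.

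For $U_3$, equation (1) expresses each of the two terms of $\pi$ as the minimum of the corresponding term of $\sigma$ and a number from (3). Hence $\pi<g$ iff $\sigma<g$.

*Case 2: $b=0$ and $i>s$.* Here $s\le t\le i$, and $s$ remains critical.

For $U_2$, we have $\pi=V(c)\ge g$ unless $i=s^+$. If $t<i$, all slopes of $\varphi_t$ are at least $e_i$, so $\sigma\ge\varphi_t(c)\ge V(c)$. If $t=i$, the second term gives $\sigma\ge P_i+e_{i^-}(c-W_i)\ge f(c)$. Thus $\sigma\ge g$.

For $U_3$, use (1), (3) and $c\le W_i$ to get

$$\pi\ge f_{-i}(c-w_s)+p_s=f(c-w_s)+p_s\ge g,$$
$$\sigma\ge f(c+w_i-w_t)-p_i+p_t\ge f(c-w_t)+p_t\ge g.$$

*Case 3: $b=1$ and $i<s$.* Here $i\le t\le s$, and $s$ remains critical.

For $U_2$, we have $\pi=V(c)\ge g$ unless $i=s^-$. If $t>i$, all slopes of $\varphi_t$ are at most $e_i$, so $\sigma\ge\varphi_t(c)\ge V(c)$. If $t=i$, the first term gives $\sigma\ge P_i+p_i+e_{i^+}(c-W_i-w_i)\ge f(c)$. Thus $\sigma\ge g$.

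For $U_3$, use (1), (3) and $c-w_i\ge W_i$ to get $\pi\ge f(c+w_s)-p_s\ge g$ and $\sigma\ge f(c+w_t)-p_t\ge g$. If $s$ or $t$ equals $n+1$, the respective quantity is at least $P_{n+1}\ge g$ instead.

These cases prove

**Lemma 3.1** *Consider a state that does not fail and, in the case of $U_3$, is relaxed $U_1$-consistent. If $\sigma(i,b)<g$, then the value $b$ of $x_i$ fails. The converse holds as well, except possibly for $U_2$ and $i\in\{s^-,s,s^+\}$.*

For a finite set $S$ of points and a function $h$, write

$$(S\oplus h)(z)=\min_{(a,y)\in S}\ \bigl(y+h(z-a)\bigr).$$

Let $Q$ consist of the points $\pm(w_i,p_i)$ for $i\in F$, keeping only the lowest point at each abscissa. The smallest $\sigma(i,b)$ is then $(Q\oplus V)(c)$. A change causes $O(1)$ deletions and insertions in $Q$, which we find with a search tree for each abscissa.

### 3.2 Covering the Points by Convex Chains

One deletion can expose linearly many new vertices of the convex hull of $Q$. Moreover, $V_2$ and $V_3$ need not be concave, so interior points matter too. We therefore use a more stable description of $Q$.

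A *chain* is a subset of $Q$ whose consecutive points, from left to right, are joined by edges of nondecreasing slope. Suppose that $q\in Q$ lies strictly above the line segment between two other points of $Q$. Then $q$ may carry the slope of that line segment as a *label*, and the two points are its *guards*.

A *cover* is a collection of chains and labels in which every point of $Q$ belongs to a chain or has a label. A point may occur several times. A *cover operation* adds or removes one label, or one point of one chain.

**Building a cover.** A *job* reads a list of points. It skips those that it has seen before or that are not currently in $Q$. Every other point begins to wait at level 0. The job keeps a chain $K_\ell$ for each level $\ell$, and repeatedly takes a waiting point $q$, say of level $\ell$.

- If $K_\ell\cup\{q\}$ is a chain, add $q$ to $K_\ell$.
- Otherwise, $K_\ell\cup\{q\}$ has three consecutive points, including $q$, whose middle point lies strictly above the line segment between the other two. Remove all three from this level. Label the middle point, and let its guards wait at level $\ell+1$.

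Subsets of chains are chains, so the steps are valid. Each takes time $O(\log n)$.

A labelled point is never processed again by this job. For $m$ input points, the second step thus occurs at most $m$ times, and there are at most $3m$ steps in all. At most two thirds of the points entering a level enter the next one. Hence the job has $O(\log n)$ chains, and each point guards $O(\log n)$ others in it.

When a point is deleted from $Q$, we remove it from every job, finished or not. We also erase the labels for which it was a guard. The bounds above are unaffected.

**Scheduling the jobs.** Number the updates of $Q$ by $1,2,\dots$. A point *arrives* when it is inserted, and again whenever it loses a label through the deletion of a guard. Let $\rho=\lceil\log_2 2n\rceil$.

After recording the arrivals of update $t$, start a job $(r,t)$ for every $r\in\{0,\dots,\rho\}$ such that $2^r$ divides $t$. For $r<\rho$, it reads the arrivals of the updates in $(t-2^r,t]$. For $r=\rho$, it reads all $2n$ possible points. Its work is spread over the updates $t,\dots,t+2^r-1$. It is kept through update $t+3\cdot2^r$, and dismantled during the next $2^r$ updates. The job $(\rho,0)$ is run in the preprocessing.

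Only $O(\log n)$ jobs exist at a time, so an update causes $O(\log^2 n)$ arrivals. Each job therefore needs $O(\log^2n)$ steps per update, both to meet its deadline and to be dismantled.

To see that the jobs together form a cover, take $q\in Q$. If $q$ has been in $Q$ from the start and has never arrived, the jobs with $r=\rho$ cover it. Otherwise let $t$ be its latest arrival, and let $t_r$ be the first multiple of $2^r$ that is at least $t$.

The job $(r,t_r)$ reads $q$. A label that it gives to $q$ cannot have lost a guard, as that would be a later arrival. So, up to the present time, this job covers $q$ throughout

$$[\,t_r+2^r-1,\ t_r+3\cdot2^r\,].$$

The first of these periods starts at $t$. Consecutive periods overlap because $t_{r+1}\le t_r+2^r$. After them, the later jobs with $r=\rho$ take over, again with overlapping periods. We obtain

**Lemma 3.2** *A cover of $Q$ with $O(\log^2 n)$ chains and total size $O(n\log n)$ can be built with $O(n)$ cover operations. It can be maintained with $O(\log^3 n)$ cover operations per update in the worst case. Determining these operations takes time $O(n\log n)$ initially and $O(\log^4 n)$ per update.*

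We say that $h$ *has slopes in* an interval $R$ if all its difference quotients lie in $R$. Translations and minima preserve this property.

Let $h$ have slopes in $[\lambda_1,\lambda_2]$, and take points $(a,y)$ and $(a',y')$ with $a<a'$, joined by a line of slope $\mu$. For some $\lambda\in[\lambda_1,\lambda_2]$,

$$\bigl(y'+h(z-a')\bigr)-\bigl(y+h(z-a)\bigr)=(\mu-\lambda)(a'-a).\tag{4}$$

This has two consequences.

**(A)** A point with a label outside $(\lambda_1,\lambda_2)$ never attains $(Q\oplus h)(z)$. If the label is at most $\lambda_1$, its right guard is strictly better. If it is at least $\lambda_2$, its left guard is.

**(B)** For a chain $K$, the function $K\oplus h$ depends only on the endpoints of the edges with slopes in $(\lambda_1,\lambda_2)$. Indeed, nothing is lost by moving right along an edge of slope at most $\lambda_1$, or left along one of slope at least $\lambda_2$. If no edge has its slope in $(\lambda_1,\lambda_2)$, one vertex attains the minimum for all $z$, and binary search finds it.

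### 3.3 Finding the Best Point

#### 3.3.1 Separating the Slopes

We split $F$ into a few sets, within each of which the slopes of the functions $\varphi_j$ are ordered. The *shape* of $j\in F$ is $\psi_j(z)=\varphi_j(z+W_j)-P_j$. Its *window* is an interval $[l_j,r_j]$ of indices:

- For $U_1$ it is $[j,j]$, and for $U_2$ it is $[j^-,j^+]$.
- For $U_3$ it is given by $W_j-w_j\in Z_{l_j}$ and $W_j+2w_j\in Z_{r_j}$.

The shape has slopes in $R_j=[e_{r_j},e_{l_j}]$. Fixing or releasing an item outside the window alters neither the window nor the shape.

For $U_1$ and $U_2$, all free items form one *class*. For $U_3$, the class of $j$ is $\lfloor\log_2w_j\rfloor$. At most one classmate of $j$ lies strictly between $j$ and a given end of its window. For $U_3$ this holds because the free items there weigh at most $w_j$ in total. Thus, if the windows of two classmates meet, at most three classmates lie between them.

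Give each class nine *colors* of its own. Color each free item differently from its four nearest classmates on either side. Items of one color then have disjoint windows. In particular, $\min R_j\ge\max R_{j'}$ whenever $j<j'$ have the same color. The number $\chi$ of colors is $O(1)$ for $U_1$ and $U_2$, and $O(L)$ for $U_3$.

When an item $u$ is released, color it greedily. When it is fixed, greedily recolor its four nearest classmates on either side. In each class, only the two nearest items on either side of $u$ can have $u$ in their windows. So a change *touches* $O(1)$ indices per color: the item $u$, the recolored items, and the items whose windows contain $u$. Search trees for the classes find them.

#### 3.3.2 Traces and Crossing Points

Our functions have too many pieces to be stored explicitly, so we represent them by search procedures. A *trace* of $h$ asks a sequence of questions "$z<\theta$?" about an unknown integer $z$, with integer thresholds $\theta$. With each question it supplies a number, which must equal $h(\theta)$ if $z=\theta$ is consistent with the earlier answers. It ends with a linear function that equals $h$ on all integers consistent with the answers. Its *cost* is its worst-case running time.

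In particular, a trace evaluates $h$ at any given integer. Our traces for minima over points also return a minimizing point.

Suppose that $h_1$ has slopes at least $\lambda$, and $h_2$ has slopes at most $\lambda$. We want

$$\tau=\sup\{z\in\mathbb Z: h_1(z)\le h_2(z)\}\in\mathbb Z\cup\{\pm\infty\}.$$

Note that $\tau<\theta$ iff $h_1(\theta)>h_2(\theta)$. Run both traces and answer for $z=\tau$. Keep the interval of integers consistent with all answers, and immediately answer any question that this interval decides. If both traces are left waiting, at thresholds $\theta_1$ and $\theta_2$, then the numbers they supply are correct, and one question can be answered:

- If $h_1(\theta_1)-\lambda\theta_1>h_2(\theta_2)-\lambda\theta_2$, then $\tau<\max\{\theta_1,\theta_2\}$.
- Otherwise, $\tau\ge\min\{\theta_1,\theta_2\}$.

Both claims hold because $h_1(z)-\lambda z$ is nondecreasing and $h_2(z)-\lambda z$ is nonincreasing. Once one trace has ended, its linear function lets us answer the other directly. Finally, we compare two linear functions on the remaining interval. This gives

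**Lemma 3.3** *Given $\lambda$ and traces of cost $T$ for $h_1$ and $h_2$, the number $\tau$ can be computed in time $O(T)$.*

#### 3.3.3 Envelope Trees

Fix a balanced binary tree with leaves $1,\dots,n$. For a node $v$, let $w_v$ and $p_v$ be the total weight and profit of the free items below it. Fix a color, with item set $J$. Let $R_v$ be the smallest interval containing all $R_j$ with $j\in J$ below $v$. The intervals of two siblings have disjoint interiors.

Assign to each leaf $j\in J$ a function $h_j$ with slopes in $R_j$, or the constant $+\infty$. All other leaves get $+\infty$. For a node $v$ with left child $v'$ and right child $v''$, put

$$H_v(z)=\min\{H_{v'}(z),\ p_{v'}+H_{v''}(z-w_{v'})\}.\tag{5}$$

The function at the root is $\min_{j\in J}\bigl(P_j+h_j(z-W_j)\bigr)$.

If both terms in (5) are finite, their slopes are separated by $\lambda=\min R_{v'}$. Hence there is a threshold $\theta_v$ such that the first term attains the minimum for integers $z<\theta_v$, and the second for the others. An *envelope tree* stores $\theta_v$ and $H_v(\theta_v)$. If the threshold is infinite or a term is $+\infty$, it records which child to use, if any.

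Suppose that the leaves have traces of cost $O(T)$, where $T\ge\log n$. Descending to a leaf and continuing with its translated trace gives a trace of cost $O(T)$ for each $H_v$. By Lemma 3.3, a node can be recomputed from its children in time $O(T)$. A path to the root takes time $O(T\log n)$.

For each color we keep three kinds of envelope trees.

*The base tree* has $h_j=\psi_j$. Call its node functions $G_v$.

*The label tree* has $h_j=S_j\oplus\psi_j$, where $S_j$ consists of the points with a label in the interior of $R_j$. Adding or removing a label affects at most one leaf.

*A chain tree* is kept for every chain $K$. It has $h_j=K\oplus\psi_j$, and thus $H_v=K\oplus G_v$. Call $v$ *active* if the interior of $R_v$ contains the slope of an edge of $K$. The nodes that one edge makes active form a path starting at the root. Only active nodes are stored. At an inactive node, (B) shows that $H_v$ is a translate of $G_v$, and the trace continues in the base tree.

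Adding or removing a point of $K$ creates and destroys $O(1)$ edges. We process the union of their paths from the bottom up, creating, recomputing or discarding nodes. At any other active node $v$, the edges with slopes in the interior of $R_v$ are unchanged. Apply (B), with the interval $R_v$, to $G_{v'}$ and $G_{v''}$. It shows that both terms of (5) are unchanged, so the stored data remain correct.

When $F$ changes, the function at a node depends only on the free items, colors, windows and shapes below it. We therefore recompute the paths above the touched leaves, beginning with the base trees. Afterwards we update $Q$ and its cover.

To compute $(Q\oplus V)(c)$, evaluate the roots of all label trees and chain trees at $c$. Also evaluate $K\oplus\varphi_0$ and $K\oplus\varphi_{n+1}$ for every chain, by binary search. Take the smallest result.

Every finite result has the form $y+\varphi_j(c-a)$ with $(a,y)\in Q$ and $j\in\bar F$. By (2), we need the minimum over all such pairs. By (A), the point of a minimizing pair lies in a chain, or else $j\in F$ and the point lies in $S_j$. So the minimum is found.

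There are $O(\chi\log^2n)$ trees, and a cover operation affects $O(\chi)$ paths. With Lemma 3.2, we have shown

**Lemma 3.4** *Let $T\ge\log n$. Suppose that the leaves of the base and label trees, and the active leaves of the chain trees, have traces of cost $O(T)$. Suppose that their supporting data can be updated in time $O(T\log n)$ per cover operation or change of $F$. Then, after $O(n\chi T\log n)$ preprocessing, a change takes time $O(\chi T\log^4n)$, and a value minimizing $\sigma$ can be found in time $O(\chi T\log^2n)$.*

### 3.4 A Polylogarithmic Algorithm for Bounds $U_1$ and $U_2$

It remains to provide the leaf traces. For $U_1$, each shape is linear and each $R_j$ is a single number. So all $S_j$ are empty, no leaf is active, and $T=\log n$ suffices.

For the other bounds, observe that the numbers $e_0,\dots,e_{n+1}$ divide the slope axis into $O(n)$ points and open intervals. Take a fixed balanced tree over these parts. At each node, keep the set of points with a label in its range, using counters for repeated points. These sets and the chains are the *stored sets*.

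Every $S_j$ is a union of $O(\log n)$ stored sets, and a cover operation alters $O(\log n)$ stored sets by one point each. It suffices to trace $S\oplus\psi_j$ when $S$ is such a union. The base tree is the special case $S=\{(0,0)\}$.

For $U_2$, take a second fixed balanced tree, over the possible abscissae. For each stored set and each node, keep the convex hull of the points below that node, if there are any. By [15], a cover operation costs $O(\log^4n)$. A linear function can be minimized over the points of $S$ below a node in time $O(\log^2n)$.

The shape $\psi_j$ is the maximum of two lines. So there is an integer $\kappa$ such that it equals a line $\ell'$ on the integers below $\kappa$, and a line $\ell''$ on the others.

The trace descends the tree of abscissae and maintains two linear functions, initially $+\infty$. The first is the minimum of $y+\ell'(z-a)$ over the discarded points known to satisfy $z-a<\kappa$. The second is the minimum of $y+\ell''(z-a)$ over those known to satisfy $z-a\ge\kappa$.

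At a node, let $a^*$ be the largest possible abscissa in the left subtree, and ask "$z<a^*+\kappa$?".

- If yes, all points on the right use $\ell'$. Absorb them into the first function and go left.
- If no, all points on the left use $\ell''$. Absorb them into the second function and go right.

At $z=a^*+\kappa$ both conclusions hold, so the same two minimizations give the number to be supplied. At the bottom, we are left with the minimum of two lines and at most one translate of $\psi_j$. A constant number of further questions ends the trace. Hence $T=\log^3n$ suffices.

A call now repeats three steps:

1. If $V(c)<g$, report failure.
2. For $U_2$, test the values of $s^-$, $s$ and $s^+$ directly, as far as these are items. For either bound, find a value minimizing $\sigma$ and test whether $\sigma<g$.
3. If a failing value was found, remove it. Otherwise stop.

Lemma 3.1 shows that this is correct. Every round but the last makes a change. None of the stored data depends on $B$ or $C$. Lemma 3.4 now yields

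**Theorem 3.5** *Let weights and profits be fixed. After $O(n\log^4n)$ preprocessing, relaxed $U_2$-consistency can be maintained deterministically in worst-case time $O(\log^7n)$ per change. A call takes time $O(\log^5 n)$ in addition to the changes it makes. For $U_1$, the three bounds are $O(n\log^2n)$, $O(\log^5n)$ and $O(\log^3n)$.*

**Corollary 3.6** *A tree search with $m$ calls and $k$ changes in total spends time $O(n\log^4n+m\log^5n+k\log^7n)$ on relaxed $U_2$-consistency.*

### 3.5 Stronger Filtering with Bound $U_3$

For $U_3$ we also maintain the structure for $U_1$. Each round of a call first establishes relaxed $U_1$-consistency, as Lemma 3.1 requires. Since $V_3\le V_1$, this removes only values that fail for $U_3$ too.

Cut every stored set with at least $\sqrt n$ points into *blocks* of $\Theta(\sqrt n)$ points that are consecutive by abscissa. With the usual splitting and merging, an insertion or deletion affects $O(1)$ blocks.

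For each block $X$, keep its lower convex hull, together with $U_1$ chain trees for that hull. Since $f$ is a minimum of linear functions, only the hull matters for $X\oplus f$. This function can thus be evaluated at any integer in time $O(\log n)$.

A block can be rebuilt in time $O(\sqrt n\log^2n)$, so a cover operation costs $O(\sqrt n\log^3n)$. The stored sets have total size $O(n\log^2n)$, giving $O(\sqrt n\log^2n)$ blocks. When $F$ changes, we update all their trees in time $O(\sqrt n\log^4n)$, before any tree for $U_3$.

On $[0,w_j)$, the shape $\psi_j$ is the maximum of two translates of $f$. One has slopes at most $e_j$ there, and the other at least $e_j$. So the maximum switches at most once, at a position that bisection finds in time $O(L\log n)$. The integers thus split into four intervals, on each of which $\psi_j$ is a line or a translate of $f$.

To evaluate $(S\oplus\psi_j)(z)$, classify the points by the interval containing $z-a$. In each stored set, at most three blocks meet more than one interval. Scan these blocks, and the stored sets with fewer than $\sqrt n$ points, point by point. Every other block needs one hull search or one evaluation of $X\oplus f$. As $S$ consists of $O(\log n)$ stored sets of at most $2n$ points each, this takes time $O(\sqrt n\log^2n)$.

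For $z<-w_{\max}$ and for $z\ge2w_{\max}$, all points use the line of slope $e_j$. There $S\oplus\psi_j$ is linear with that slope, and one evaluation determines it. The trace first asks whether $z$ lies in one of these two ranges. If not, it determines $z$ by $O(L)$ bisection questions and returns a constant. Each question needs one evaluation.

Lemma 3.4 therefore applies with $T=\sqrt n\,L^3$ and $\chi=O(L)$, and we get

**Theorem 3.7** *Let weights and profits be fixed, and let $L=\log_2(2nw_{\max})$. After $O(n^{3/2}L^5)$ preprocessing, relaxed $U_3$-consistency can be maintained deterministically in worst-case time $O(\sqrt n\,L^8)$ per call and per change, counting the changes that calls make.*

## 4 A Conditional Lower Bound for $U_3$

The OMv conjecture states that, for every $\varepsilon>0$, no algorithm multiplies an $N\times N$ Boolean matrix with $N$ vectors given online in total time $O(N^{3-\varepsilon})$ and with error probability at most $1/3$.

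Henzinger, Krinninger, Nanongkai and Saranurak [8, Section 2.2] show that the conjecture also excludes this running time for the following task. An $N\times N$ Boolean matrix $A$ may be preprocessed in polynomial time. Then $N$ pairs $(u,v)$ of Boolean vectors arrive, and each Boolean product $u^TAv$ must be output before the next pair is seen.

### 4.1 The Instance

For $1\le j\le N$, let $\eta_j=2(N-j+1)$ and $E_j=2(\eta_1+\dots+\eta_{j-1})+\eta_j$. Note that $E_j\le4N^2$. Put

$$\Delta=2N,\qquad D=N\Delta,\qquad Y=(2N+2)D,$$
$$\Gamma=Y+4N^2+1,\qquad B=(N+1)\Gamma,\qquad C=B+2D+\Delta.$$

We use the following items.

- The *anchor* has weight $D+\Delta$ and profit $B(D+\Delta)$.
- The *spacer* has weight $D$ and profit $Y$.
- For each $j$ there are two pairs of *unit items*, of weight 1. The first pair has profits $\eta_j+1$ and $\eta_j-1$. The second has profits $\eta_j$ and $\eta_j$.
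- For each $(r,j)$ with $A_{rj}=1$, and also for $(r,j)=(0,1)$, there is an *entry item*. It has weight $C-r\Delta-D-(2j-1)$ and profit $B-r\Gamma-Y-E_j$.
- For $0\le\ell\le\log_2N$ there is a *control item* with weight $2^\ell\Delta$ and profit $2^\ell\Gamma$.

There are between $4N$ and $O(N^2)$ items, and all numbers are positive and polynomial in $N$. Entry items have weight above $B$ and profit below $B$. Apart from the control items, the efficiency order is therefore anchor, spacer, unit items, entry items.

### 4.2 The Reduction

Given $v$, leave the first pair for $j$ free if $v_j=0$, and the second if $v_j=1$. Fix the other pair to 0. Since $\eta_j-1=\eta_{j+1}+1$, the best $2j-1$ free unit items have total profit $E_j+1-v_j$.

To select a row $k\in\{1,\dots,N\}$, fix the control items according to the binary digits of $k$. They contribute weight $k\Delta$ and profit $k\Gamma$. All remaining items are free. We determine which values occur in improving solutions of this state.

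The anchor gives an improving solution, either alone or together with the spacer or one unit item. This supports the value 1 for all these items, and the value 0 for every free item except the anchor.

Now include the entry item $(r,j)$. The remaining capacity is $D+(r-k)\Delta+2j-1$, and the profit so far is $B+(k-r)\Gamma-Y-E_j$.

- If $r<k$, the capacity is nonnegative and the profit already exceeds $B$. In particular, the item $(0,1)$ supports the value 0 for the anchor.
- If $r>k$, the anchor fits and completes an improving solution.
- If $r=k$, the anchor is critical and does not fit. Without it, the relaxation takes the spacer and the best $2j-1$ unit items. This solution is integral, so $U_3$ and the true optimum both equal $B+1-v_j$.

Thus the value 1 of an entry item $(k,j)$ with $v_j=1$ fails for $U_3$, and every other value occurs in an improving solution. A call fixes at most $N$ variables, and it fixes at least one iff $(Av)_k=1$.

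To compute $u^TAv$, set the unit items and select the rows with $u_k=1$ one after another. Stop as soon as a call fixes something, and release what it fixed. This takes $O(N\log N)$ calls and changes per pair.

At amortized time $O(n^{1/2-\varepsilon})$ per operation, all $N$ pairs would take time $O(N^{3-2\varepsilon}\log N)$. We have proved

**Theorem 4.1** *Assume the OMv conjecture, and let $0<\varepsilon\le1/2$. Consider a filter that removes all values failing for $U_3$, and no value that occurs in an improving solution. With polynomial preprocessing, it cannot run in amortized time $O(n^{1/2-\varepsilon})$ per call and per change. This holds even with error probability $1/3$ over the whole sequence, fixed $B$ and $C$, and polynomially bounded weights and profits.*

## 5 Conclusions

For fixed weights and profits, the linear sweep of [6] can be replaced by polylogarithmic worst-case work per call and per change, with no loss of filtering strength for $U_1$ or $U_2$. For $U_3$ and polynomially bounded weights, the time per operation is $n^{1/2+o(1)}$, and this exponent is optimal under the OMv conjecture. In [6], the running times for $U_2$ and $U_3$ differ by a logarithmic factor. In the incremental setting, the conjecture puts a polynomial gap between them.

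These results are asymptotic, and we have not implemented the algorithms. Lowering the powers of the logarithm is the natural next step towards a practical propagator.
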